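# Near-Optimal Tracking in Non-Stationary Kernelized Bandits with Polylogarithmic Time and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies kernelized bandits whose reward function may change arbitrarily at every step within an RKHS ball. We measure non-stationarity by the distance $P$ travelled by the comparator, for example the maximizer, and impose no variation budget. For the Matérn kernel with smoothness $\nu$ in dimension $d$, we show that the minimax regret is

$$\tilde\Theta\Big(T^{\frac{\nu+d}{2\nu+d}}(1+P)^{\frac{\nu}{2\nu+d}}+P^{2/5}T^{3/5}\Big).$$

For the squared exponential kernel it is $\tilde\Theta(\sqrt T+P^{2/5}T^{3/5})$. Hence, when $\nu\le 2d$, following an optimum over a bounded distance is no harder than the stationary problem. One algorithm attains these rates without knowing $P$. It also attains the optimal rates for an unknown total variation and an unknown number of switches. For every Matérn kernel it stores only polylogarithmically many numbers and spends polylogarithmic time per step. The main tool is a randomized search that follows a moving target among decoys while keeping few candidates.

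## 1 Introduction

In the kernelized bandit (KB) problem (Srinivas et al., 2010), a learner maximizes an unknown element of a reproducing kernel Hilbert space (RKHS) from noisy evaluations. For a fixed reward function and the Matérn kernel, the minimax regret is $\tilde\Theta(T^{\frac{\nu+d}{2\nu+d}})$ (Scarlett et al., 2017; Li and Scarlett, 2022).

Non-stationary KB lets the function change, usually within a total variation budget $V_T$. Iwazaki and Takeno (2025) and Cai and Scarlett (2025) proved the lower bound $\Omega(T^{\frac{2\nu+d}{3\nu+d}}V_T^{\frac{\nu}{3\nu+d}})$. Iwazaki and Takeno matched it for known $V_T$ with the algorithm R-PERP. Their key observation is that randomly permuted queries estimate the time-averaged reward, with an error bound that does not involve $V_T$.

Two questions follow. First, if estimation needs no variation budget, what makes non-stationarity costly? In the known lower bounds the optimum jumps repeatedly across the domain. They do not describe an optimum that moves gradually while the rest of the function fluctuates. Second, how much computation does optimal regret require? R-PERP was designed for large domains, but its cost is still linear in the size of a discretization, which is polynomial in $T$.

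**Table 1.** Results for the Matérn kernel, up to logarithmic factors, with $V_T,P\ge1$. Here $|\mathcal X|$ is the size of the discretized domain.

| Algorithm | Regret under variation $V_T$ | Regret under path length $P$ | Must know | Time per step |
|---|---|---|---|---|
| ADA-OPKB (Hong et al., 2023) | $T^{\frac{4\nu+3d}{6\nu+3d}}V_T^{\frac13}$ | – | neither | $\lvert\mathcal X\rvert^3$ per solver iteration |
| R-PERP | $T(V_T/T)^{\frac{\nu}{3\nu+d}}$ | – | $V_T$ | $\lvert\mathcal X\rvert t^2$ |
| This paper | $T(V_T/T)^{\frac{\nu}{3\nu+d}}$ | $T(P/T)^{\min\{\frac{\nu}{2\nu+d},\frac25\}}$ | neither | $\mathrm{polylog}(T)$ |

We answer both questions. Our contributions are the following.

- We determine the minimax regret in terms of the path length $P$, up to logarithmic factors, for the squared exponential (SE) kernel and all Matérn kernels (Theorems 2 and 6). The exponent changes at $\nu=2d$.
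- The same algorithm is near-optimal for unknown $V_T$ and for an unknown number of switches (Corollary 7).
- For Matérn kernels, its time per step and its memory are polylogarithmic in $T$. To our knowledge, no earlier near-optimal algorithm for non-stationary or adversarial Matérn bandits has been shown to have either property.

**Limitations.** The bounds hold in expectation against an oblivious environment. The logarithmic factors are large, so the algorithm is not meant for practical use, and we report no experiments. Costs are counted in a real-number model. For the SE kernel, the cost bound counts a convex program of polylogarithmic dimension as one operation.

### 1.1 Related Works

Non-stationary KB was introduced by Bogunovic et al. (2016), and analyzed under variation budgets by Zhou and Shroff (2021), Hong et al. (2023) and the works above. Iwazaki (2026) and Zhang et al. (2026) obtain near-optimal regret for adversarial KB against a fixed point. Nguyen et al. (2025) adapt to significant shifts in Lipschitz bandits. None of these bounds improves when the comparator's moves are short.

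Path-length regret is due to Zinkevich (2003). For convex bandits, Liu et al. (2025) obtain $\tilde O(P^{1/3}T^{2/3})$ with known $P$, and the exponent $2/5$ appears in their lower bound. Wang et al. (2026) pass from switching regret to path-length regret through unbiased random comparators, and we use the same device.

For $K$ arms, Zhang (2026) attains $\tilde O(\sqrt{(S+1)KT})$ regret for an unknown number $S$ of switches, following Qian and Wei (2026). Both papers let gains over a reference pay for exploration, as we do. Such adaptation is impossible against adaptive adversaries (Marinov and Zimmert, 2021).

Small-memory algorithms are known for stationary finite-armed and Lipschitz bandits (Liau et al., 2018; Zhu and Huang, 2025) and for experts (Peng and Zhang, 2023; Peng and Rubinstein, 2023). From the last two papers we take the principle that younger candidates must not affect older ones.

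We also use local polynomial approximation (Liu et al., 2021), a log-determinant learner with a bonus (Zimmert and Lattimore, 2022) and the Prod update (Cesa-Bianchi et al., 2007). The induction over scales in Lemma 4 was suggested by long-range percolation (Newman and Schulman, 1986).

## 2 Preliminaries

**Problem Setting.** Let $\mathcal X=[0,1]^d$. The environment fixes $f_1,\dots,f_T$ in advance. At step $t$ the learner chooses $x_t\in\mathcal X$ and observes $f_t(x_t)+\epsilon_t$. A *comparator* is a sequence $u\in\mathcal X^T$, which may depend on $f_1,\dots,f_T$. Define

$$R_T(u)=\sum_{t=1}^T\big(f_t(u_t)-f_t(x_t)\big),\qquad P(u)=\sum_{t=2}^T\|u_t-u_{t-1}\|_\infty,\qquad S(u)=\sum_{t=2}^T\mathbf 1\{u_t\ne u_{t-1}\}.$$

The usual dynamic regret is $R_T=R_T(x^*)$, where $x^*_t$ maximizes $f_t$. The total variation is $V_T=\sum_{t\ge2}\|f_t-f_{t-1}\|_\infty$.

**Assumption 1 (Noise).** The variables $\epsilon_t$ are $\rho$-sub-Gaussian. They are independent of each other and of the learner's random choices.

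**Assumption 2 (Reward functions).** Every $f_t$ satisfies $\|f_t\|_{\mathcal H_k}\le B$, where $k$ is an SE or Matérn kernel with $k(x,x)=1$.

The learner knows $T,k,B,\rho$. Hidden constants depend only on $k,d,B,\rho$, and $\tilde O$ also hides powers of $\ln T$. To treat both kernels together, put

$$\zeta=\frac{\nu}{2\nu+d},\quad\bar\nu=\min\{\nu,2\}\quad\text{(Matérn)},\qquad\qquad\zeta=\frac12,\quad\bar\nu=2\quad\text{(SE)}.$$

**Computational Model.** We use the real RAM of computational geometry. A register holds one real number. Arithmetic, comparisons, uniform sampling and extracting roots of univariate polynomials of bounded degree each cost one operation.

**Local Polynomial Approximation.** The upper bound uses the kernel only through boundedness and the next lemma, proved in Appendix A.

**Lemma 1.** *Let $\|f\|_{\mathcal H_k}\le B$.*

*(a) There are a degree $r$ and integers $g_1\le\dots\le g_T$, independent of $f$, with the following property. If $\mathcal X$ is divided into $K_n=g_n^d$ equal cubes, then on each cube $f$ is within $n^{-1/2}$ of a polynomial of degree at most $r$. For Matérn, $r=\lfloor\nu\rfloor$ and $K_n=O(n^{d/(2\nu)})$. For SE, $r=O(\ln T)$ and $K_n=1$.*

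*(b) If a random point $X\in\mathcal X$ has mean $x$ and $\|X-x\|_\infty\le1/g\le1$, then $|\mathbb Ef(X)-f(x)|=O(g^{-\bar\nu}\sqrt{1+\ln g})$.*

## 3 Lower Bound for a Moving Optimum

**Theorem 2 (Lower bound).** *Let $\epsilon_t\sim\mathcal N(0,\rho^2)$ with $\rho>0$, and let $0\le P\le T$. For every algorithm there are reward functions satisfying Assumption 2 and $P(x^*)\le P$ such that*

$$\mathbb E R_T=\Omega\big(T^{1-\zeta}(1+P)^{\zeta}+P^{2/5}T^{3/5}\big).$$

The proof is in Appendix A.

**Proof Sketch.** The environment can spend its path length on about $P$ long jumps, each of which forces a new global search. This gives the first term. It can also move a smooth peak by a distance $h$ once every $h^{-4}$ steps, which costs the learner order $h^2$ per step. Taking $h\asymp(P/T)^{1/5}$ gives the second term.

**Comparison with the Variation Budget.** Consider a peak of fixed shape that crosses the domain once, so that $P$ and $V_T$ are both of order one. For $\nu=5/2$ and $d=2$, the variation budget guarantees regret $\tilde O(T^{14/19})$. Theorem 6 below gives $\tilde O(T^{9/14})$, which is the stationary rate. That guarantee remains valid if the shape of the peak changes at every step.

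## 4 Layered Pursuit with Random Permutation

By padding the horizon we assume $T=2^J$ with $J\ge1$. The algorithm divides each observation by $2\bar B$, where $\bar B=1+B+\rho\sqrt{2\ln(2T^2)}$, and clips it to $[-\frac12,\frac12]$.

With probability at least $1-1/T$, all $|\epsilon_t|\le\rho\sqrt{2\ln(2T^2)}$. The opposite event adds at most $2B$ to the expected regret. Condition on such a noise sequence and replace $f_t$ by $(f_t+\epsilon_t)/(2\bar B)$. This divides the regret by $2\bar B$ and preserves Lemma 1(a). In Lemmas 3–5 we therefore assume **noise-free rewards in $[-\frac12,\frac12]$**.

We use the constants

$$D=\binom{r+d}{d}+1,\quad \Lambda=100DJ,\quad L=7\cdot3^dJ^2,\quad M=32LJ^4,\quad \alpha=\frac1{80LJ^3},$$

and we let $Q$ be the least power of two with $Q\ge6MJ^2$.

**Algorithm Construction.** The algorithm has three parts. A *test* checks whether one cube beats a given sequence of suggested actions. The *pursuit* decides which cubes to test. A *layer* runs the tests on a small random fraction of the steps and improves the suggestions on the other steps. One layer removes only a fraction $\alpha$ of the regret, so we stack polylogarithmically many.

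### 4.1 Testing One Cube

The actions of a test are the points of a cube and a null action $\circ$, which means "follow the suggestion". For a point $x$, let $\phi(x)\in\mathbb R^D$ list the monomials of degree at most $r$, followed by $0$. Let $\phi(\circ)=(0,\dots,0,1)$. Some vector $\mathbf e$ then has $\langle\mathbf e,\phi(x)\rangle=1$ for all actions.

For a distribution $\xi$ on actions, let $\Sigma(\xi)=\mathbb E_\xi[\phi\phi^\top]$, and let $\pi$ maximize $\det\Sigma(\pi)$. A test of length $n$ sets $\eta=n^{-1/2}$, $\gamma=D\eta$ and $\Theta_1=0$. For $s=1,\dots,n$ it does the following.

1. Among mixtures $\xi=(1-\gamma)\xi'+\gamma\pi$, choose $\xi_s$ to maximize
$$\operatorname{tr}(\Theta_s\Sigma(\xi))+\ln\det\Sigma(\xi).\tag{1}$$
2. Draw $x_s\sim\xi_s$ and receive a reward $y_s$.
3. With $\Sigma_s=\Sigma(\xi_s)$ and $\operatorname{sym}(X)=(X+X^\top)/2$, set
$$\Theta_{s+1}=\Theta_s+\eta y_s\operatorname{sym}\big(\Sigma_s^{-1}\phi(x_s)\mathbf e^\top\big)+2\eta^2\Sigma_s^{-1}.$$

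The test *succeeds* if $\sum_sy_s\ge\Lambda\sqrt n/2$.

**Lemma 3.** *Let $\Lambda^2\le n\le T$ and $y_s=h_s(x_s)$. Suppose each $h_s$ is fixed in advance, takes values in $[-1,1]$, and is within $\eta$ of a linear function of $\phi$. Then for every action $x$, with probability at least $1-2T^{-3}$,*

$$\sum_sy_s\ge\sum_sh_s(x)-\Lambda\sqrt n/4.$$

### 4.2 Pursuit with Bounded Memory

Consider the following game with integer parameters $\kappa,\mu\ge1$ and $N=\kappa\mu\le T$ blocks. Call the points of $\mathbb Z^d$ *cells*. An array $Z(b,i,c)\in\{0,1\}$ is fixed in advance. In block $b$ the player submits an ordered list of cells, called *probes*. The $i$-th probe, at cell $c$, succeeds if $Z(b,i,c)=1$. The first successful probe, if there is one, *wins* the block.

The player uses two mutually recursive routines. A routine wins a block when the winning probe belongs to its part of the list. Stopping a routine stops everything inside it.

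> **Hunt of rank $j$ on a finite set $I$ of cells.** In each block, list the probes of its running chases, oldest chase first. Append one *own* probe, drawn uniformly from $I$. If the own probe wins block $b$ at cell $c$, start a chase of rank $j$ from $(b,c)$.
>
> **Chase of rank $j$ from $(b,c)$.** Count block $b$ as its first win. From block $b+1$ on, run stages $i=0,\dots,j-1$ one after another. Stage $i$ is a new hunt of rank $i$ on $\{c':\|c'-c\|_\infty^d\le2^i\}$. The stage stops once that hunt has won $2^i$ blocks.

A chase thus enters stage $i$ with exactly $2^i$ wins and completes with $2^j$ wins.

A hunt that started in block $a$ has *age class* $\lfloor\log_2(t-a+1)\rfloor$ in block $t$. Before block $t$, the chases are examined depth first, oldest first. A chase from $(b,c)$ in stage $i$ is aborted if either of the following holds:

- **(A1)** $t-b>\mu2^i$.
- **(A2)** At least $M$ surviving hunts earlier in the list have the same rank and age class as its current hunt.

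The *pursuit* is one hunt of rank $J$ on a set of $\kappa$ cells, run for all $N$ blocks. Let $W$ be the number of blocks it wins.

**Lemma 4 (Pursuit).** *The following hold for every array $Z$.*

*(a) At most $Q/2$ hunts run in any block, so there are at most $Q/2$ probes per block.*

*(b) Apart from the own probes of the top hunt, there are at most $J\mu W$ probes in total.*

*(c) Let $c_1,\dots,c_N$ belong to the set of the top hunt. Suppose there are numbers $0\le m_1\le\dots\le m_N\le\kappa$ with $\|c_t-c_b\|_\infty^d\le m_t-m_b$ for all $b\le t$. Let $U$ be a set of blocks such that $Z(b,i,c_b)=1$ for all $b\in U$ and all $i$. Then*

$$|U|\le5LJ\,\mathbb EW+19LJ^2\kappa .$$

**Proof Sketch.** Call $(c_b)$ the *trail*. Successes away from the trail are arbitrary and act as decoys. We define a clock that advances with time, with the movement of the trail, and with the logarithm of the age of every earlier hunt. A chase in stage $i$ can be aborted or lose the trail only after this clock has advanced by $2^i$.

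Where $U$ is dense relative to the clock, induction on the rank shows that a chase started on the trail completes. The blocks of $U$ where it is not dense can be charged to the clock. Older chases have priority, so density is determined independently of the probe that starts the chase. The losses at different ranks add up and do not multiply, which keeps the overhead polylogarithmic.

### 4.3 Layers with Random Permutation

A layer receives a stream of steps, each with a *suggestion* $z_t\in\mathcal X$. It either plays a step or passes it on with a new suggestion. It sees only the rewards of the steps it plays.

> **Algorithm 1: a layer with rate $q\in\{\frac12,\frac14,\dots\}$.**
>
> 1. Draw $\kappa,\mu$ independently and uniformly from $\{1,2,4,\dots,T\}$. Set $N=\kappa\mu$, $\lambda=Q\mu/q$ and $n=T/(N\lambda)$.
> 2. If $n<\Lambda^2$ or $K_n>\kappa$, the layer is *idle*. It plays each suggestion with probability $q$ and passes the other steps unchanged.
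> 3. Otherwise, divide the stream into $N$ blocks, each consisting of $n$ *slots* of $\lambda$ steps. Index the $K_n$ cubes by $\{1,\dots,g_n\}^d$, and run the pursuit on any $\kappa$ cells that include these. A probe at a cube runs a new test of length $n$ during the block, with one action per slot, and succeeds if the test does. Other probes fail.
> 4. In each slot, draw a uniformly random permutation of its steps and play the first $q\lambda$ of them. Let $t,t'$ be the steps in positions $2i-1,2i$. At $t$, play the current action $x$ of the test for probe $i$. At all remaining played steps, including $t'$, follow the suggestion. The test receives $f_t(x)-f_{t'}(z_{t'})$, or $0$ if $x=\circ$.
> 5. Each test starts with weight $w_i=T^{-3}$. After a slot with reward $y$, multiply $w_i$ by $1+\eta'y$, where $\eta'=\Lambda/(8\sqrt n)$. On a passed step, suggest the current action of test $i$ with probability $w_i/(1+\sum_{i'}w_{i'})$, and otherwise keep the suggestion.

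For the analysis, a stream shorter than $T$ is padded with steps on which the reward is zero and the comparator does not move.

Call a power of two $\kappa^*\le T$ *adequate* for $u$ if

$$2^d\big(K_{T/\kappa^*}(1+P(u))+S(u)\big)\le\kappa^*.\tag{2}$$

Restricting $u$ to a subsequence preserves (2).

**Lemma 5 (One layer).** *Fix an input stream and let $\kappa^*$ be adequate for $u$. Let $R$ be the regret of the input suggestions against $u$. Let $C$ be the expected regret on the steps the layer plays, and $R'$ the expected regret of the suggestions it passes on. Then there is a number $G$ such that*

$$C\le q(R+G)+\Lambda\sqrt{\kappa^*T},\qquad R'\le(1-q)(R-G)+1,\qquad G\ge\alpha R-\Lambda\sqrt{Q\kappa^*T/q}.$$

The regret $R$ may be negative. The quantity $G$ is the gain of the layer, and the first inequality shows that most of the testing cost is only $qG$.

> **Algorithm 2: layered pursuit.** Let $H=\lceil2\alpha^{-1}\ln T\rceil$ and $\beta_H=1$. For $l=H,\dots,1$, let $q_l$ be the largest power of two not exceeding $\alpha\beta_l/4$, and set
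> $$\beta_{l-1}=(1-\alpha)(1-q_l)\beta_l+(1+\alpha)q_l.$$
> Each step starts with the suggestion $0$ and goes through independent layers with rates $q_1,\dots,q_H$ until one of them plays it. If none does, play the final suggestion.

### 4.4 Regret Analysis

**Theorem 6 (Regret and cost).** *Under Assumptions 1 and 2, Algorithm 2 satisfies, for every comparator $u$ with $P=P(u)$ and $S=S(u)$,*

$$\mathbb ER_T(u)=\tilde O\Big(T^{1-\zeta}(1+P)^{\zeta}+\min\big\{\sqrt{ST},\,P^{2/5}T^{3/5}\big\}\Big).$$

*For every Matérn kernel it uses $O(\ln^{14}T)$ registers and $O(\ln^{14}T)$ operations per step. For the SE kernel both costs are polylogarithmic if solving (1) counts as one operation.*

Taking $u=x^*$ matches Theorem 2. The other usual measures of non-stationarity follow.

**Corollary 7.** *The same algorithm satisfies*

$$\mathbb ER_T=\tilde O\Big(\min\Big\{T^{1-\zeta}\big(1+S(x^*)\big)^\zeta,\ \ T^{1-\zeta}+T^{\frac1{1+\zeta}}V_T^{\frac\zeta{1+\zeta}}\Big\}\Big).$$

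The exponent of $V_T$ is $\nu/(3\nu+d)$ for Matérn and $1/3$ for SE, matching the lower bounds of Iwazaki and Takeno (2025).

**Proof Sketch.** The weight $\beta_l$ bounds how much of the regret leaving layer $l$ is eventually incurred. It decays geometrically toward the first layer. An early layer has few samples, so its error is larger by a factor $q_l^{-1/2}$. That error is multiplied by $\beta_l\asymp q_l/\alpha$, so every layer contributes $\tilde O(\sqrt{\kappa^*T})$. Unbiased rounding of the comparator then replaces $\sqrt{ST}$ by $P^{2/5}T^{3/5}$. Appendix B gives the full proofs.

## 5 Conclusion

We determined the minimax regret of kernelized bandits against a moving comparator, with no restriction on how the rewards vary. For Matérn kernels, this rate and the rate under a variation budget are both attainable with polylogarithmic time and memory.

Natural next steps are to reduce the logarithmic factors and to treat kernels that have no low-dimensional local approximation.

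## A Proofs of Sections 2 and 3

Write $k(x,x')=\mathbb E\,e^{\mathrm i\langle\omega,x-x'\rangle}$. For SE, $\omega$ is an isotropic Gaussian vector. For Matérn, its density is proportional to $(c+\|\omega\|^2)^{-\nu-d/2}$ with $c>0$, so $\mathbb P(\|\omega\|>x)=O(x^{-2\nu})$. Every $f$ with $\|f\|_{\mathcal H_k}\le B$ has the form $f(x)=\operatorname{Re}\mathbb E[F(\omega)e^{\mathrm i\langle\omega,x\rangle}]$ with $\mathbb E|F|^2\le B^2$.

### A.1 Proof of Lemma 1

For Matérn, $g\ge1$ and fixed $a>0$, integrating the tail gives

$$\mathbb E\min\{1,\|\omega\|/g\}^{2a}\le g^{-2a}+O(g^{-2\nu})\int_{1/g}^1x^{2a-2\nu-1}\,dx.\tag{3}$$

(a) Take a cube of side $1/g$ and center $x_0$. Replace $e^{\mathrm i\langle\omega,x-x_0\rangle}$ by its Taylor polynomial of degree $r$ when $\|\omega\|\le g$, and by $0$ otherwise. The error is $O(\min\{1,\|\omega\|/g\}^{r+1})$. Since $r+1>\nu$, Cauchy–Schwarz and (3) bound the resulting error for $f$ by $O(g^{-\nu})$. So $g_n=\lceil Cn^{1/(2\nu)}\rceil$ suffices for a constant $C$.

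For SE, use the Taylor polynomial for every $\omega$ on the whole domain. By the Gaussian moments, the error is at most $BC^{r+1}/\sqrt{(r+1)!}$. This is below $T^{-1/2}$ for some $r=O(\ln T)$.

(b) The first-order Taylor term has mean zero, so $|\mathbb E_Xe^{\mathrm i\langle\omega,X-x\rangle}-1|=O(\min\{1,\|\omega\|/g\}^2)$. Apply Cauchy–Schwarz, using (3) with $a=2$ for Matérn and $\mathbb E\|\omega\|^4<\infty$ for SE. ∎

### A.2 Proof of Theorem 2

For Matérn, Theorem 1 of Cai and Scarlett (2025) states the following under Assumption 2 and Gaussian noise. For $1\le m\le T$, every algorithm has $\mathbb ER_T=\Omega(m^\zeta T^{1-\zeta})$ on some sequence with at most $m-1$ changes. Taking $m=\min\{T,1+\lfloor P\rfloor\}$ gives the first term. If $\nu\le2d$, then $\zeta\le2/5$ and that term dominates.

For SE, $\sqrt{T(1+P)}\le\sqrt T+P^{2/5}T^{3/5}$. It therefore remains to prove the bound $\Omega(\sqrt T+P^{2/5}T^{3/5})$ for SE and for $\nu>2d$. We use a two-point argument like that of Shamir (2013).

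In these cases $\omega$ has a positive density and a finite second moment. Hence $\chi(z)=\mathbb E\cos\langle\omega,z\rangle$ satisfies $1-\chi(z)=\Omega(\|z\|^2)$ and $\|\nabla\chi(z)\|=O(\|z\|)$ on $[-1,1]^d$.

Let $x_\pm$ be the center of $\mathcal X$ shifted by $\pm h$ in the first coordinate, with $h\le\frac12$. Put $f_\pm=Bk(\cdot,x_\pm)$ and $\Delta_\pm=B-f_\pm$. Both functions have norm $B$. The two properties of $\chi$ give constants $c_1,c_2>0$ such that, on $\mathcal X$,

$$\Delta_++\Delta_-\ge c_1h^2,\qquad(f_+-f_-)^2\le c_2h^2(\Delta_++h^2).\tag{4}$$

Let $m=\min\{T,\lceil(T/P)^{4/5}\rceil\}$ and $h=c_0m^{-1/4}$, where $c_0\le\frac12$ and $c_2c_0^4\le\rho^2/2$. On each of $\lfloor T/m\rfloor$ intervals of length $m$, use $f_+$ or $f_-$ according to an independent fair coin. Keep the last function on the remaining steps. The path length is zero if $m=T$, and otherwise at most $2hT/m\le P$.

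Fix an interval and condition on the past. Let $R_\pm$ be the expected regret on the interval under $f_\pm$. Suppose $R_+\le h^2m$. By (4), the Kullback–Leibler divergence between the two laws of the interaction is at most $c_2h^4m/\rho^2\le\frac12$. Their total variation distance is then at most $\frac12$, and (4) gives $R_++R_-\ge c_1h^2m/2$.

So each interval contributes $\Omega(h^2m)$, whether or not $R_+\le h^2m$. The total is $\Omega(T/\sqrt m)=\Omega(\sqrt T+P^{2/5}T^{3/5})$, and some choice of signs attains this average. ∎

## B Proofs of Section 4

### B.1 Proof of Lemma 3

The test is invariant under linear changes of the features, so assume $\Sigma(\pi)=I$. The theorem of Kiefer and Wolfowitz (1960) then gives $\|\phi(x)\|^2\le D$ for all actions. Every matrix $\Sigma$ feasible in (1) satisfies

$$\Sigma\succeq\gamma I,\qquad\phi(x)^\top\Sigma^{-1}\phi(x)\le1/\eta,\qquad-D\ln T\le\ln\det\Sigma\le0.$$

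Let $\Phi_s$ be the optimal value of (1). Then $\Phi_1\le0$.

*Upper bound on $\Phi_{n+1}$.* Put $E_s=\Sigma_s^{1/2}(\Theta_{s+1}-\Theta_s)\Sigma_s^{1/2}$ and $\ell_s=\phi(x_s)^\top\Sigma_s^{-1}\phi(x_s)$. Since $\mathbf e^\top\Sigma_s\mathbf e=1$,

$$\operatorname{tr}E_s=\eta y_s+2D\eta^2,\qquad\|E_s\|_F^2\le2\eta^2\ell_s+8D\eta^4,\qquad\|E_s\|_{\rm op}\le\sqrt\eta+2\eta^2\le\tfrac12.$$

Optimality of $\Sigma_s$ gives $\operatorname{tr}((\Theta_s+\Sigma_s^{-1})(\Sigma-\Sigma_s))\le0$ for every feasible $\Sigma$. Substituting $Y=\Sigma_s^{-1/2}\Sigma\,\Sigma_s^{-1/2}$, we get

$$\Phi_{s+1}-\Phi_s\le\sup_{Y\succ0}\big\{\operatorname{tr}((E_s-I)Y)+D+\ln\det Y\big\}=-\ln\det(I-E_s)\le\operatorname{tr}E_s+\|E_s\|_F^2.$$

Each $\eta^2\ell_s$ lies in $[0,1]$ and has conditional mean $D/n$. Hence $\mathbb E\exp(\sum_s\eta^2\ell_s)\le e^{2D}$. By Markov's inequality, with probability at least $1-T^{-3}$,

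$$\Phi_{n+1}\le\eta\sum_sy_s+7D+6\ln T.\tag{5}$$

*Lower bound on $\Phi_{n+1}$.* Let $\xi^*=(1-\gamma)\delta_x+\gamma\pi$, and let $\bar\phi$ and $\bar h_s$ be the means of $\phi$ and $h_s$ under $\xi^*$. Put $X_s=y_s\bar\phi^\top\Sigma_s^{-1}\phi(x_s)$ and $v_s=\bar\phi^\top\Sigma_s^{-1}\bar\phi$. We have $\Sigma(\xi^*)\mathbf e=\bar\phi$ and $\Sigma(\xi^*)\succeq\bar\phi\bar\phi^\top$. Evaluating (1) at $\xi^*$ therefore gives

$$\Phi_{n+1}\ge\sum_s(\eta X_s+2\eta^2v_s)-D\ln T.$$

Conditionally on the past, $|\eta X_s|\le1$ and $\mathbb EX_s^2\le v_s$. Approximate linearity and Cauchy–Schwarz give

$$\mathbb EX_s\ge\bar h_s-\eta-\eta\sqrt{v_s}\ge\bar h_s-2\eta-\eta v_s.$$

Using $e^{-z}\le1-z+z^2$ for $|z|\le1$, the conditional mean of $\exp(\eta\bar h_s-\eta X_s-2\eta^2v_s)$ is at most $e^{2\eta^2}$. Also $\bar h_s\ge h_s(x)-2\gamma$. By Markov's inequality, with probability at least $1-T^{-3}$,

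$$\Phi_{n+1}\ge\eta\sum_sh_s(x)-2D-2-(D+3)\ln T.$$

Together with (5), this gives $\sum_s(h_s(x)-y_s)\le21DJ\sqrt n\le\Lambda\sqrt n/4$. ∎

### B.2 Proof of Lemma 4

**Counting hunts.** We first prove the following.

> **(∗)** If a hunt has won $W$ blocks so far, then at most $W/2^i$ hunts of rank $i$ have started strictly inside it.

Each such hunt is stage $i$ of some chase. Assign to it the $2^i$ blocks that this chase won before stage $i$. Suppose two different chases are assigned the same block. Then one of them lies inside a stage $i'<i$ of the other. It has rank at most $i'$, so it has no stage $i$, a contradiction. The assigned sets are thus disjoint, which proves (∗).

By (A1), stage $i$ makes at most $\mu2^i$ own probes. Summing over $i<J$ and using (∗) proves (b). By (A2), at most $M$ hunts run for each rank $i<J$ and each of the $J+1$ age classes. Since $MJ(J+1)+1\le Q/2$, this proves (a).

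**Environments and clocks.** For (c), we analyze a routine in an arbitrary *environment*. This consists of an array and a fixed finite family of *outside hunts*. Each outside hunt has a rank, a starting block and a last block, and it counts as earlier in the list in rule (A2).

Let $\psi(x)=\log_2(2x)$ for integers $x\ge1$, and $\psi(x)=0$ for $x\le0$. Define the clock of the environment by

$$p_t=\frac t\mu+m_t+\frac2M\sum_{\text{outside hunts}}2^{\text{rank}}\,\psi(t-\text{start}+1).$$

Every term is nondecreasing in $t$. The clock has the following property.

> **(∗∗)** Suppose a chase from $(b,c_b)$ is in stage $i$ before block $t$, and $p_t-p_b\le2^i$. Then it is not aborted at $t$, and $c_t$ lies in the set on which stage $i$ hunts.

The first two terms of the clock rule out (A1) and give $\|c_t-c_b\|_\infty^d\le2^i$.

For (A2), let the stage start in block $a>b$. Consider an outside hunt of rank $i$ that starts in block $a'$ and has the same age class. With $x=t-a'+1$, we have $t-a+1>x/2$. Therefore $b-a'+1\le a-a'<x/2$, and the $\psi$-term of this hunt grows by at least $1$ between $b$ and $t$. If there were $M$ such hunts, then $p_t-p_b\ge2^{i+1}$. This proves (∗∗).

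**The induction.** Put

$$L_0=7J^2,\qquad\theta_j=4Lj,\qquad\sigma_j=8LJj,\qquad\varphi_j=T^{4j+4}e^{-L_0}.$$

*Claim.* Fix $0\le j\le J$, an environment, and a set $U$ on which its array satisfies the condition in (c). Run a hunt of rank $j$ on $I$ from block $a$ without stopping it. Fix $\bar a\ge a$ with $c_a,\dots,c_{\bar a}\in I$. Let $W$ count its wins in $[a,\bar a]$. Call a block of $U\cap[a,\bar a]$ *lost* if the hunt does not win it. Then, with probability at least $1-\varphi_j$,

$$\#\text{lost}\le\theta_jW+\sigma_j(p_{\bar a}-p_a)+L_0|I|(2^{-j}W+1).\tag{6}$$

We prove the claim for $j$, assuming it for all smaller ranks.

*Step 1: independence.* Let $\mathcal G_b$ be generated by the own probes before block $b$ and by the entire runs, future included, of the chases that these probes started. A younger chase cannot affect an older one, because it comes later in the list both for winning and in (A2). So the own probe in block $b$, and the randomness of any chase it starts, are independent of $\mathcal G_b$.

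A chase started from block $b$ runs in the following $\mathcal G_b$-measurable environment.

- The array is set to zero on blocks won by older chases. On other blocks its list positions are shifted past their probes.
- All hunts inside older chases are added to the outside hunts.

Let $p^b$ be the clock of this environment. Let $U_b$ be $U$ without the blocks that older chases ever win. The new array satisfies the condition in (c) on $U_b$, and every lost block belongs to $U_b$.

Call $b\in[a,\bar a]$ *promising* if $b\in U_b$ and

$$|U_b\cap[b,t)|\ge\sigma_j(p^b_t-p^b_b)\qquad\text{for all }t\in[b,\bar a].\tag{7}$$

This event belongs to $\mathcal G_b$. A promising block is a *hit* if the own probe equals $c_b$, and a *miss* otherwise. Given $\mathcal G_b$, a promising block is a hit with probability $1/|I|$. A hit starts a chase from $(b,c_b)$.

*Step 2: a hit follows the trail.* Apply the induction hypothesis to each stage of each chase started by a hit, conditionally on its environment and its earlier stages. Do so for every end block up to which the trail stays in the set of that stage. All these bounds hold except with probability $T^2J\varphi_{j-1}$. Assume that they hold.

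Let $j\ge1$ and consider the chase from a hit $b$. Suppose that it has run through block $t$ and that the trail has stayed in the sets of its stages. Let $w$ count its wins in $[b,t]$. The set $I_i$ of stage $i$ satisfies $L_0|I_i|\le L2^i$, and the stages that have run satisfy $\sum_i2^i\le2w$. Summing (6) over these stages gives

$$\#\{\text{blocks of }U_b\cap[b,t]\text{ not won by the chase}\}\le(\theta_{j-1}+3L)w+\sigma_{j-1}(p^b_t-p^b_b).\tag{8}$$

Suppose that $t<\bar a$ and that the chase is in stage $i$ before block $t+1$. Then $w<2^{i+1}$. Combining (8) with (7) at $t+1$ yields

$$8LJ\,(p^b_{t+1}-p^b_b)\le(\theta_{j-1}+3L+1)w\le8LJ\cdot2^i.$$

By (∗∗), the chase survives into block $t+1$, and its set contains $c_{t+1}$.

Induction on $t$, starting from $t=b$, shows that the chase either completes with $2^j$ wins or runs through block $\bar a$. In both cases (8) holds at its last block in $[b,\bar a]$. When $j=0$, the chase completes in block $b$ with one win and loses nothing.

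*Step 3: a scan.* Move a pointer $b$ from $a$ until it passes $\bar a$, by the following rules.

1. If $b\notin U_b$, advance by one. This block is not lost.
2. If $b\in U_b$ is not promising, jump to the first $t$ that violates (7). At most $\sigma_j(p^b_t-p^b_b)$ blocks of $[b,t)$ are lost.
3. If $b$ is a miss, advance by one.
4. If $b$ is a hit, jump past the last block of its chase. Inequality (8) bounds the lost blocks that are skipped.

The event that the pointer visits $b$ belongs to $\mathcal G_b$. So each visited promising block is a hit with conditional probability $1/|I|$. Except with probability $Te^{-L_0}$, the pointer never visits $L_0|I|$ misses without a hit between them.

Every visited hit after which the scan continues contributes $2^j$ wins of its own. The number of visited misses is therefore at most $L_0|I|(2^{-j}W+1)$. For $j=0$ this already proves (6).

For $j\ge1$, let $p^+$ be the clock obtained by adding all hunts strictly inside our hunt to the outside hunts. Its increments dominate those of every $p^b$. By (∗) and $\psi\le J+1$,

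$$p^+_{\bar a}-p^+_a\le p_{\bar a}-p_a+\frac{2J(J+1)}MW\le p_{\bar a}-p_a+\frac W{\sigma_J}.$$

The jumps cover disjoint intervals, and different chases of our hunt have disjoint wins. Rules 2 and 4 thus account for at most

$$(\theta_{j-1}+3L+1)W+\sigma_j(p_{\bar a}-p_a)$$

lost blocks. Adding the misses gives (6). The failure probability is at most $Te^{-L_0}+T^2J\varphi_{j-1}\le\varphi_j$, and the claim follows.

**Proof of (c).** Apply the claim with $j=J$, $[a,\bar a]=[1,N]$ and no outside hunts. Here $p_N-p_1\le2\kappa$, $W\le2^J$ and $\varphi_J\le1/T$. With probability at least $1-1/T$,

$$|U|\le(4LJ+1)W+16LJ^2\kappa+2L\kappa.$$

Since $|U|\le T$, taking expectations proves (c). ∎

### B.3 Proof of Lemma 5

First fix $(\kappa,\mu)$. Put

$$A=\lambda\Lambda\sqrt n=\Lambda\sqrt{\frac{QT}{q\kappa}},\qquad G_{\kappa,\mu}=\frac A4\,\mathbb EW,$$

with $G_{\kappa,\mu}=0$ for an idle layer. Note that $A$ does not depend on $\mu$. Let $G$ be the average of $G_{\kappa,\mu}$ over the $(J+1)^2$ pairs. We prove the first two inequalities for each pair. They are immediate for an idle layer, so suppose the layer is not idle.

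Draw in advance all permutations and a random seed for each block and list position. For $i\le Q/2$, let $Z(b,i,c)$ be the outcome that a probe at $c$ would have in position $i$ of block $b$. Later positions are never used, and we set $Z=1$ there. The array $Z$ is independent of the randomness of the pursuit, so Lemma 4 applies conditionally on $Z$. Given the permutations, every test faces fixed rewards that satisfy the assumptions of Lemma 3, by Lemma 1(a).

Let $\Gamma_s(x)$ be the average of $f_t(x)-f_t(z_t)$ over slot $s$, and let $\Gamma_s(\circ)=0$. Actions and weights are chosen independently of the permutation of their slot. Hence, given the past and its action $x$, the reward of a test has mean $\Gamma_s(x)$. Its actual gain over the suggestion on the played step has the same mean.

*Played steps.* Following the suggestions on the played steps would give expected regret $qR$. By Lemma 3 with $x=\circ$, each test adds at most $\Lambda\sqrt n$ in expectation. The top hunt runs $NK_n/\kappa=\mu K_n$ tests in expectation. Lemma 4(b) bounds the other tests, so

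$$C\le qR+\mu\Lambda\sqrt n\,(K_n+J\,\mathbb EW)=qR+\frac{qA}Q(K_n+J\,\mathbb EW).$$

Since $Q\ge4J$, the term with $\mathbb EW$ is at most $qG_{\kappa,\mu}$. Since $K_n\le\kappa$, the term with $K_n$ is at most $\Lambda\sqrt{K_nT}$.

Finally, $K_n\le\kappa^*$. If $n\le T/\kappa^*$, this follows from (2). Otherwise $K_n\le\kappa\le T/n<\kappa^*$. This proves the first inequality.

*Passed steps.* Within a block, let $\Omega_s=1+\sum_iw_i$ before slot $s$, and let $\bar y_s=\sum_iw_iy_{s,i}/\Omega_s$. Then $\Omega_{s+1}=\Omega_s(1+\eta'\bar y_s)$, so

$$\eta'\sum_s\bar y_s\ge\ln\Omega_{n+1}-T^{-2}.$$

We always have $\ln\Omega_{n+1}\ge0$. If the block is won, the weight of a successful test gives

$$\ln\Omega_{n+1}\ge-3\ln T+\eta'\Lambda\sqrt n/2-\eta'^2n\ge\Lambda^2/32.$$

Multiply by $\lambda/\eta'$ and sum over the blocks. This gives $\lambda\sum\bar y_s\ge AW/4-1$, where the sum now runs over all slots. Each step is passed with probability $1-q$, independently of the actions and weights of its slot. Therefore

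$$R'=(1-q)\Big(R-\lambda\,\mathbb E\sum\bar y_s\Big)\le(1-q)(R-G_{\kappa,\mu})+1.$$

*Size of the gain.* Now take $\kappa=\kappa^*$. Call a dyadic interval of the stream *marked* if $u$ is constant on it and the suggestions have regret more than $A$ on it. Let $\mathcal M_\mu$ be the set of marked intervals of length $T/(\kappa\mu)$.

Start from the $\kappa$ dyadic intervals of length $T/\kappa$. Repeatedly halve any interval that is marked or on which $u$ is not constant. Single steps are never halved, because $A\ge1$. Every final interval has regret at most $A$, and every halving adds one interval. At most $JS(u)$ dyadic intervals contain a switch, so

$$R\le A\Big(\kappa+JS(u)+\sum_\mu|\mathcal M_\mu|\Big).\tag{9}$$

Suppose $\mathcal M_\mu$ is nonempty. Then the block length $\lambda n$ exceeds $A$, so $n>\Lambda^2$. Also $n\le T/\kappa$, so (2) gives $K_n\le\kappa$. The layer is therefore not idle.

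Let $c_b$ index the cube containing the comparator at the first step of block $b$, with a fixed rule for boundary points. Points $x,x'$ with indices $c,c'$ satisfy

$$\|c-c'\|_\infty^d\le2^d\big(K_n\|x-x'\|_\infty+\mathbf 1\{x\ne x'\}\big).$$

Let $m_b$ be the sum of the right-hand side over consecutive comparator points up to the first step of block $b$. By the triangle inequality and (2), these numbers satisfy the assumptions of Lemma 4(c).

Consider a marked block with comparator value $x$, and a list position $i\le Q/2\le T$. The rewards $h_s(x)$ are independent across slots, and their means sum to more than $\Lambda\sqrt n$. By Hoeffding's inequality, their sum is at least $\frac34\Lambda\sqrt n$ except with probability $e^{-\Lambda^2/32}\le T^{-3}$. By Lemma 3, $Z(b,i,c_b)=1$ except with probability $3T^{-3}$.

Let $U$ consist of the marked blocks in which this holds for every $i$. Then $\mathbb E|U|\ge|\mathcal M_\mu|-3$, and Lemma 4(c) gives

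$$A|\mathcal M_\mu|\le20LJ\,G_{\kappa,\mu}+20LJ^2A\kappa.$$

All $G_{\kappa,\mu}$ are nonnegative, so $\sum_\mu G_{\kappa^*,\mu}\le(J+1)^2G$. Substituting into (9) and using $S(u)\le\kappa^*$ gives $R\le80LJ^3(G+A\kappa^*)$. Since $A\kappa^*=\Lambda\sqrt{Q\kappa^*T/q}$, this is the third inequality. ∎

### B.4 Proof of Theorem 6

*Stacking the layers.* Suppose $\kappa^*$ is adequate for $u$. Let $C_l$ be the expected regret on the steps played by layer $l$. Let $R^{(l)}$ be the expected regret of the suggestions it passes on, and $R^{(0)}$ that of the initial suggestions.

The input of a layer depends only on earlier layers, so Lemma 5 applies conditionally on that input. In the resulting bound on $C_l+\beta_lR^{(l)}$, the coefficient of $-G$ is $(1-q_l)\beta_l-q_l$, which lies in $[0,\beta_l]$. Substituting the lower bound on $G$ and using the definition of $\beta_{l-1}$, we get

$$C_l+\beta_lR^{(l)}\le\beta_{l-1}R^{(l-1)}+\beta_l\Lambda\sqrt{Q\kappa^*T/q_l}+\Lambda\sqrt{\kappa^*T}+1.$$

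Since $q_l\le\alpha\beta_l/4$, we have $0<\beta_{l-1}\le(1-\alpha/2)\beta_l$, and so $\beta_0\le1/T$. Since $q_l\ge\alpha\beta_l/8$, we have $\beta_l/\sqrt{q_l}\le\sqrt{8/\alpha}$. Summing over $l$ and using $R^{(0)}\le T$, the total expected regret is

$$\sum_lC_l+R^{(H)}=O\big(H\Lambda\sqrt{Q\kappa^*T/\alpha}\big)=\tilde O(\sqrt{\kappa^*T}).$$

By Lemma 1(a), condition (2) holds for every power of two $\kappa^*\le T$ that exceeds a suitable constant times $T^{1-2\zeta}(1+P)^{2\zeta}+S$. If there is no such power, the next bound is trivial. Undoing the normalization, we obtain

$$\mathbb ER_T(u)=\tilde O\big(T^{1-\zeta}(1+P)^\zeta+\sqrt{ST}\big).\tag{10}$$

*Removing the switches.* Replace $P$ by $\max\{P,1/T\}$, which does not change the order of the claimed bound. Let $g=\lceil(T/P)^{1/(2\bar\nu+1)}\rceil$. Draw $\upsilon$ uniformly from $[0,1)^d$ and set $u'_t=\lfloor gu_t+\upsilon\rfloor/g$, coordinate by coordinate.

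Then $u'_t\in\mathcal X$ and $\mathbb Eu'_t=u_t$. Rounding is monotone, so each coordinate of $u'$ has the same expected path length as that coordinate of $u$. Hence $\mathbb EP(u')\le dP$. Also $S(u')\le gP(u')$. Applying (10) to $u'$, followed by Jensen's inequality and Lemma 1(b), gives

$$\mathbb ER_T(u)=\tilde O\big(T^{1-\zeta}(1+P)^\zeta+\sqrt{gPT}+Tg^{-\bar\nu}\big).$$

The last two terms are $O(T(P/T)^{\bar\nu/(2\bar\nu+1)})$. For $\bar\nu=2$ this is $O(P^{2/5}T^{3/5})$. For $\nu<2$ they are dominated by the first term, because $\nu/(2\nu+1)\ge\zeta$. This proves the regret bound.

*Cost.* There are $H=O(J^6)$ layers. By Lemma 4(a), each holds $O(Q)=O(J^8)$ hunts, chases and tests. A hunt or chase stores $O(d)$ integers. A test stores its weight, its reward sum, a few $D\times D$ matrices and one design. By Carathéodory's theorem the design needs $O(D^2)$ atoms.

The permutation of a slot is never stored. Each arriving step draws its role without replacement, using a list of the unused test positions, a count of the other played steps and a count of the passed steps. Rule (A2) takes one pass over the hunts, with a counter for each rank and age class. Apart from solving (1), a layer therefore needs $Q\cdot\mathrm{poly}(D)$ registers and operations per step. It solves (1) at most $Q$ times per step.

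For a Matérn kernel, $D$ is a constant. A mixture $\xi=(1-\gamma)\xi'+\gamma\pi$ solves (1) if and only if

$$\phi(x)^\top\big(\Theta+\Sigma(\xi)^{-1}\big)\phi(x)\le\operatorname{tr}\big((\Theta+\Sigma(\xi)^{-1})\Sigma(\xi')\big)\qquad\text{for all actions }x.$$

This is a first-order formula over the reals in the atoms and weights of $\xi'$, and its size depends only on $d$ and $\nu$. Cylindrical algebraic decomposition (Basu et al., 2006) finds a solution with a number of operations that depends only on this size. Both costs are therefore $O(HQ)=O(\ln^{14}T)$. ∎

### B.5 Proof of Corollary 7

For any comparator, $P\le S\le T$. Since $\zeta\le\frac12$, inequality (10) gives $\mathbb ER_T(u)=\tilde O(T^{1-\zeta}(1+S)^\zeta)$. Taking $u=x^*$ proves the first bound.

For the second, cut the horizon into intervals of length $m\le T$. On each interval let $u$ be the maximizer at its first step. Then $S(u)\le T/m$ and $R_T\le R_T(u)+2mV_T$. Hence $\mathbb ER_T=\tilde O(Tm^{-\zeta})+2mV_T$. Choosing $m=\min\{T,\lceil(T/V_T)^{1/(1+\zeta)}\rceil\}$ completes the proof. ∎
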